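# Descriptive k-Variable Patterns: The Fair and the Balanced Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern is descriptive of a finite set S of words if, within a given class, its language is inclusion-minimal among those that contain S. Since Angluin's work of 1980, it has been open whether descriptive patterns with at most k variables can be found in polynomial time for fixed k ≥ 2. We treat every fixed k under either of two restrictions, neither of which bounds the number of occurrences of a variable. Let n be the total length of S and λ the length of a longest common factor of its words. First, for patterns made of boundedly many pieces, in each of which the variables recur with bounded gaps, we find a descriptive pattern in time $n^{O(\log(\lambda+2))}$. The time is polynomial if the terminal factors of the patterns have bounded length. Second, we obtain the same bound for the class of all k-variable patterns, provided that some longest pattern generates each word from values whose lengths have bounded ratio. The time is polynomial if this ratio is bounded across the whole sample. Both results rest on a bound for independent systems of word equations under the corresponding restrictions. The unrestricted problem remains open.

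## 1 Introduction

A pattern is a word of terminals and variables, and its language consists of the words obtained by substituting non-empty terminal words for the variables. For example, $x\mathtt{a}yyx$ generates $\mathtt{baaab}$ by $(x\to\mathtt b,\ y\to\mathtt a)$ and $\mathtt{ababbab}$ by $(x\to\mathtt{ab},\ y\to\mathtt b)$. Angluin [1] studied the converse task of finding a *descriptive* pattern for a sample S, i.e., one that generates S and cannot be replaced by a pattern with a smaller language. An efficient algorithm for this task yields an efficient method of inductive inference from positive data [2].

Angluin gave a polynomial time algorithm for patterns with one variable. For two variables, Ko and Hua [11] showed that the direct generalisation of her method runs into an NP-complete subproblem. An algorithm for every fixed number of variables was announced by Jantke [9], but the later literature lists the problem as open [4, 11].

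The other known approach goes back to Shinohara [16] and was developed by Fernau, Manea, Mercaş and Schmid [4, 5]. It handles, among others, the patterns with a bounded number of *repeated* variables. However, it starts from $x_1x_2\cdots x_m$, where m is the length of a shortest sample word, and so it needs an unbounded supply of variables. For this reason, k-variable patterns are left open in [4].

The difficulty is the following. With one variable, the numbers of terminals and of variable occurrences determine the substitution for each sample word. With two or more variables, each word may admit many substitutions, and the choices for all the words have to fit one pattern. A left-to-right search must therefore remember which substitutions are still possible, and there might be exponentially many such sets.

We control these sets by means of word equations. The relevant quantity is the size of an *independent* system, in which no equation follows from the others. Whether this size is bounded in terms of the number of unknowns is itself an old question, going back to Culik and Karhumäki [3]. For three unknowns and no constants, Nowotka and Saarela [14] proved a constant bound, and Hamai [7] gave a system of four equations. For k unknowns, there are systems of size $\Omega(k^4)$ [10]. The upper bounds of Saarela [15] and of Holub and Žemlička [8] concern solutions of rank k − 1 and grow with the length of the equations.

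Our main combinatorial result, Theorem 1, holds for any number of unknowns, any rank and equations of any length. Its hypothesis is *sparsity*: a stretch that is shorter than the longest value of a variable contains only boundedly many variable occurrences. Under this hypothesis, independent systems have size $O(\log(b+2))$, where b bounds the length of the terminal factors. In particular, constant-free systems have bounded size.

Sparsity can be ensured through the pattern or through the substitution, and we obtain an algorithm in both cases. Let n be the total length of S and λ the length of a longest common factor of its words.

- *Piecewise fair* k-variable patterns consist of boundedly many pieces, in each of which the variables recur with bounded gaps. For this class, we compute a descriptive pattern of any sample in time $n^{O(\log(\lambda+2))}$. If the terminal factors of the patterns have bounded length, the time is polynomial (Theorem 2).
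- For the class of all k-variable patterns, we compute a descriptive pattern in time $n^{O(\log(\lambda+2))}$, provided that some longest pattern generates S by *balanced* substitutions, whose values have lengths of bounded ratio. If the ratio is bounded across the whole sample, the time is polynomial (Theorem 3).

These results settle neither Angluin's problem nor the question of Culik and Karhumäki in general. In Section 5, we describe the remaining case, after drawing the consequences for inductive inference.

The encoding of words by polynomials and the use of ranks and minors come from [15] and [8]. The distinction between periodic and aperiodic windows is standard in string matching, and our search extends Angluin's pattern automata. The new step is Lemma 5, which cuts an arbitrarily long equation into relations of bounded size, simultaneously for a large family of solutions.

## 2 Preliminaries

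Let Σ be a finite alphabet with at least two symbols, which we identify with distinct positive integers. The alphabet may be part of the input. Positions in a word w are numbered from 0, and $w[i,j)$ is the factor $w[i]\cdots w[j-1]$. Logarithms are binary.

Let X be a finite set of variables. A *substitution* is a morphism $h:(\Sigma\cup X)^*\to\Sigma^*$ that fixes Σ. We write $\|h\|$ for the maximum of $|h(x)|$ over $x\in X$, and $\|h\|=0$ if X is empty. A *pattern* is a word $\alpha\in(\Sigma\cup X)^+$, and $L(\alpha)$ is the set of its images under nonerasing substitutions. A *terminal block* of α is a maximal factor from $\Sigma^+$. The class of patterns with at most k variables is $\mathrm{PAT}_{\mathrm{var}\le k}$.

A *sample* is a finite non-empty set $S\subseteq\Sigma^+$, and α *covers* S if $S\subseteq L(\alpha)$. For a class Π, a pattern $\alpha\in\Pi$ is *Π-descriptive* of S if it covers S and no $\beta\in\Pi$ satisfies $S\subseteq L(\beta)\subsetneq L(\alpha)$.

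### 2.1 Preliminary Results

A *letter image* of α is obtained by uniformly replacing each variable by a single variable or terminal.

**Lemma 1 (Angluin [1]).** *If $|\alpha|=|\beta|$ and $L(\beta)\subseteq L(\alpha)$, then β is a letter image of α.*

**Lemma 2 (Fine and Wilf [6]).** *Two infinite words with periods p and q are equal if their first p + q symbols agree.*

For a finite or infinite word w over Σ, let $P(w)=\sum_i w[i]\,t^i$. The map P is injective, since all symbols are positive. For finite w and $r\in\Sigma^+$,

$$P(ww')=P(w)+t^{|w|}P(w'),\qquad P(r^\omega)=\frac{P(r)}{1-t^{|r|}}.$$

### 2.2 Fair Patterns and Balanced Substitutions

Let g and ρ be positive integers. A word over $\Sigma\cup Y$ is *g-fair for Y* if each of its factors with at least g variable occurrences contains every variable of Y. A similar notion of fair distribution has been used for test sets [13].

A pattern is *piecewise g-fair* if it is a concatenation of at most g words, each of which is g-fair for some set of variables. For $b\in\mathbb N_0\cup\{\infty\}$, let $\mathrm{PAT}_{k,g,b}$ be the class of piecewise g-fair patterns with at most k variables and terminal blocks of length at most b.

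*Example 1.* Every non-cross pattern with k variables is piecewise k-fair. If all variables but one have at most r occurrences in total, the pattern is piecewise (2r + 1)-fair. Every pattern in $\{xyz,\,zyx,\,x\mathtt{a}zy\}^+$ is 5-fair. Every k-variable pattern belongs to $\mathrm{PAT}_{k,g,\infty}$ for some g.

A substitution h is *ρ-balanced* if $\|h\|\le\rho\,|h(x)|$ for all $x\in X$. A word is *ρ-sparse under h* if each of its factors γ with at least ρ variable occurrences satisfies $|h(\gamma)|\ge\|h\|$.

*Remark 1.* A word that is g-fair for X is g-sparse under every substitution for X. Every word is ρ-sparse under a ρ-balanced substitution.

## 3 The Size of Independent Systems

In this section, substitutions may erase variables. An *equation* is a pair (u, v) of words over $\Sigma\cup X$, and h *solves* it if $h(u)=h(v)$. An *independent system* of size m consists of equations $(u_j,v_j)$ and *witnesses* $h_j$, for $1\le j\le m$, such that $h_i$ solves $(u_j,v_j)$ if and only if $i\ne j$.

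The system is *ρ-sparse* if $u_j$ and $v_j$ are ρ-sparse under $h_i$ for all $i\neq j$. Keeping only some of the indices yields another such system. If $\|h\|\ge1$, the *scale* of h is the power of two L with $L\le\|h\|<2L$.

**Theorem 1.** *For all k and ρ, there is a constant C such that every ρ-sparse independent system of size m with at most k variables has the following properties.*

1. *If all witnesses have the same scale, then $m\le C$.*
2. *If all terminal blocks have length at most b, then $m\le C\log(b+2)$.*

The proof has three parts. We first show that, in a suitable family of witnesses, a short algebraic relation that holds for many members holds for all members of a fixed subfamily. We then extend this from short relations to long sparse equations. Finally, we show that every large independent system contains such a family. Short witnesses are dealt with by the following observation.

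**Lemma 3.** *In an independent system with k variables, at most k + 1 witnesses have the same vector $(|h(x)|)_{x\in X}$.*

*Proof.* For a fixed length vector, $P(h(u_j))-P(h(v_j))$ is a linear combination of 1 and the $P(h(x))$, with coefficients in $\mathbb Z[t]$ that do not depend on h. The square matrix of these differences, for the witnesses in question and their equations, thus has rank at most k + 1. It is also diagonal with non-zero diagonal entries. □

### 3.1 Short Relations

Let Z be a set of K symbols. An *assignment* h gives a word $h(z)\in\Sigma^*$ to each $z\in Z$. A *term* is an expression

$$c(t)\,t^{d(h)}P(h(z))\qquad\text{or}\qquad c(t)\,t^{d(h)},$$

where $c\in\mathbb Z[t]$ and $d(h)$ is an integer linear combination of the lengths $|h(z')|$, $z'\in Z$. There is no restriction on c or on the coefficients of d. An *R-relation* is a sum of at most R terms, and h *satisfies* it if its value at h is zero.

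Let H be a finite non-empty family of assignments. Let G be the group of functions $H\to\mathbb Z$ generated by the constant 1 and the functions $h\mapsto|h(z)|$. It is free abelian of rank $e(H)+1$, where $0\le e(H)\le K$. Its group ring Λ, whose monomials we write as $t^d$, is an integral domain. Every $h\in H$ defines a ring homomorphism $\Lambda\to\mathbb Z[t,t^{-1}]$.

Collecting the coefficients of 1 and of the $P(h(z))$ turns an R-relation into a vector in $\Lambda^{K+1}$. Let $r(H)$ be the rank of the vectors of those R-relations that all members of H satisfy. We set

$$\kappa(H)=(K+2)\,e(H)+K+1-r(H),$$

so that $0\le\kappa(H)<(K+2)^2$. For $\theta>0$, the family H is *θ-stable* if no subfamily H′ with $|H'|\ge\theta|H|$ has $\kappa(H')<\kappa(H)$.

**Lemma 4.** *Let H be θ-stable, where $\theta\le R^{-2K-2}/2$. Then there is a subfamily H° with $|H^\circ|\ge|H|/2$ such that every R-relation satisfied by at least $\theta|H|$ members of H is satisfied by all members of H°.*

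*Proof.* A subfamily with a smaller value of e has a smaller value of κ. Hence a non-constant function in G takes each value on fewer than $\theta|H|$ members.

Choose $r=r(H)$ relations $E_1,\dots,E_r$ that hold on H, have at most R terms each, and have independent vectors. Let Δ be a non-zero $r\times r$ minor of their matrix, with Δ = 1 if r = 0. Put $H^\circ=\{h\in H\mid\Delta(h)\ne0\}$.

By multilinearity, Δ is a sum of at most $R^{K+1}$ expressions $c_s(t)\,t^{d_s}$. After merging summands, we may assume that the $c_s$ are non-zero Laurent polynomials and that $d_s-d_{s'}$ is non-constant for $s\ne s'$. If $\Delta(h)=0$, the lowest power of t must cancel. Thus

$$\operatorname{ord}c_s+d_s(h)=\operatorname{ord}c_{s'}+d_{s'}(h)$$

for some $s\ne s'$, where ord denotes the lowest exponent. Each of these equalities holds for fewer than $\theta|H|$ members, so $|H\setminus H^\circ|\le|H|/2$.

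Now let an R-relation E hold on a subfamily H′ with $|H'|\ge\theta|H|$. Stability gives $e(H')=e(H)$ and $r(H')\le r$. By the first equality, restriction to H′ is an isomorphism of the groups, and we may identify the two rings. The relations $E,E_1,\dots,E_r$ all hold on H′, so their vectors are dependent. By Cramer's rule, ΔE is a Λ-linear combination of $E_1,\dots,E_r$. Evaluation at $h\in H^\circ$ shows that h satisfies E. □

### 3.2 Long Equations

Let Y be a finite set of variables and $M\ge32$ a power of two. We consider a finite family H of substitutions for Y. Each $h\in H$ comes with a power of two $L_h\ge4M$ such that $\|h\|\le2L_h$, and we put $\tau_h=L_h/M$. We omit the subscript when h is clear.

The *windows* of a word are its factors of length τ that start at a multiple of τ/4. A word of length τ is *periodic* if its least period is at most τ/4, and *aperiodic* otherwise. The *root* of a periodic window is its prefix whose length is its least period. Two occurrences of an aperiodic word start more than τ/4 positions apart.

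Each $h(y)$ has at most 8M windows. An *anchor* of $h(y)$ is a position of $h(y)$ at which an aperiodic window of some $h(y')$, $y'\in Y$, occurs. There are at most $64M^2|Y|$ anchors in $h(y)$. We extend h to the following additional symbols.

- For $1\le i\le64M^2|Y|$, the word $h(p_{y,i})$ is the prefix of $h(y)$ before its i-th anchor.
- For $1\le i\le8M$, if the i-th window of $h(y)$ is periodic, then $h(q_{y,i})$ is the prefix before this window and $h(r_{y,i})$ is its root.

Where these rules define nothing, $h(p_{y,i})$ and $h(q_{y,i})$ are empty and $h(r_{y,i})$ is a single symbol. This makes H a family of assignments to K symbols, where K depends only on M and |Y|. Stability and H° now refer to these assignments and to $R=64M+160$.

In a word u, an occurrence $u[s]\in Y$ has the two *endpoints* $|h(u[0,s))|$ and $|h(u[0,s+1))|$. We say that u is *thin under h* if, for every closed interval of length $L_h$, at most M/32 variable occurrences of u have an endpoint in this interval.

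**Lemma 5.** *There is a $\theta_0>0$, depending only on M and |Y|, with the following property. Let $\theta\le\theta_0$, and let H be θ-stable with $|H|\ge4$. Let (u, v) be an equation such that, for all $h\in H$ with at most one exception, h solves it and both sides are thin under h. Assume one of the following.*

- *(A) All $L_h$ are equal, and for every $y\in Y$ and $f\in\Sigma^\tau$, fewer than $\theta|H|$ members h have f as a factor of $h(y)$.*
- *(B) For every $h\in H$, all terminal blocks of u and v are shorter than $\tau_h$.*

*Then every member of H° solves (u, v).*

*Proof.* A *mark* μ of u consists of an *index* s, with $0\le s\le|u|$, and one of the following rules. Each rule defines a finite or infinite word $\mu(h)$ for every $h\in H$. We write $\pi=h(u[0,s))$.

1. $\mu(h)=\pi$.
2. $\mu(h)=\pi r^\omega$, for a fixed word r with $1\le|r|\le\tau/4$. This rule is used only in case (A).
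3. $\mu(h)=\pi\,h(p_{y,i})$, where $u[s]=y$.
4. $\mu(h)=\pi\,h(q_{y,i})\,h(r_{y,i})^\omega$, where $u[s]=y$.

Thus $\mu(h)$ is a prefix of $h(u)$, possibly followed by the infinite power of a word of length at most $\tau_h/4$. We call the length of that prefix the *time* of μ under h. It lies between $|\pi|$ and $|\pi|+2L_h$. Consequently, if under some h the time of μ′ exceeds the time of μ by more than $2L_h$, then μ′ has the larger index. Marks of v are defined in the same way.

A pair (μ, ν) of marks of u and v is *good* if $\mu(h)=\nu(h)$ for all $h\in H^\circ$. The pair given by rule 1 at the indices 0 and 0 is good. We have to show that the *final* pair, given by rule 1 at the indices |u| and |v|, is good. Fix a good pair (μ, ν) whose sum of indices is maximal.

We now list the possible successors of μ and ν, in a way that does not depend on h. The *zone* of μ is the longest factor of u that starts at the index of μ, contains at most M variable occurrences and, in case (A), contains at most 8L terminals. The zone of ν is defined analogously.

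In case (A), let F be the set of words that are windows of terminal blocks and lie within one of the two zones. In case (B), let F be empty. In case (A), a zone meets at most M + 1 terminal blocks. It therefore contains at most 34M such windows, and at most 34M occurrences of any aperiodic word. In particular, $|F|\le68M$.

The *candidates* for u are the following marks:

- μ itself, and the mark of rule 1 at index |u| if the zone reaches the end of u;
- the marks of rules 3 and 4 at the variable occurrences in the zone;
- in case (A), the mark of rule 2 at the start of each periodic window of a terminal block in the zone, with r its root;
- the marks of rule 1 at the occurrences in the zone of aperiodic words of F.

The candidates for v are defined analogously. Each side has at most $N=MK+34M+68\cdot34M^2+2$ candidates. We set

$$\theta_0=\min\Bigl\{\tfrac12R^{-2K-2},\ \frac1{4(68M|Y|+N^2)}\Bigr\}.$$

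*Claim 1.* If two candidates μ′ and ν′ satisfy $\mu'(h)=\nu'(h)$ for at least $\theta|H|$ members of H°, then (μ′, ν′) is good.

*Proof (Claim 1).* Consider the expression

$$\bigl(P(\mu'(h))-P(\mu(h))\bigr)-\bigl(P(\nu'(h))-P(\nu(h))\bigr).$$

In the first bracket, the contribution of the symbols before the index of μ cancels. Between the two indices, there are at most M variable occurrences and M + 1 terminal factors, and each contributes one term. Each of the two marks contributes at most two further terms, of which at most one has a denominator of the form $1-t^{|r|}$. The same holds for the second bracket.

Multiplication by the at most four denominators gives a relation with at most $16\cdot2(2M+5)=R$ terms. Since (μ, ν) is good and the denominators are non-zero, a member of H° satisfies this relation exactly if $\mu'(h)=\nu'(h)$. The claim follows from Lemma 4. (Claim 1) □

*Claim 2.* Let $h\in H^\circ$ solve (u, v), let both sides be thin under h, and let no word of F be a factor of any $h(y)$. Then $\mu'(h)=\nu'(h)$ for a pair of candidates that is final or has a larger sum of indices than (μ, ν).

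*Proof (Claim 2).* Let $W=h(u)=h(v)$, and let ℓ and ℓ′ be the times of μ and ν under h. By symmetry, assume $\ell\le\ell'$.

By thinness, at most M/4 variable occurrences of u have an endpoint in $[\ell,\ell+8L]$. Hence the zone of μ contains all symbols of u that contribute to this part of W, and it reaches the end of u if $|W|\le\ell+8L$. The same holds for ν and $[\ell',\ell'+8L]$. All marks chosen below lie in these ranges.

Consider an interval $J\subseteq[0,|W|]$ of length L. The endpoints of the variable occurrences of u and v divide J into at most $M/8+1\le M/4$ parts, so one part I has length at least 4τ. On each side of the equation, I lies within a single variable occurrence or a single terminal block. In case (B), it cannot lie within a terminal block. On each side, the word in question has a window that starts among the first τ/4 positions of I. We call these windows f for u and f′ for v. Both lie in I, and they overlap in at least 3τ/4 positions.

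*Case 1: $\ell'-\ell>4L$.* The common value $\mu(h)=\nu(h)$ must be infinite. It has the form $W[0,\ell)\,r^\omega$ with $|r|\le\tau/4$, and it begins with $W[0,\ell')$. Take $J=[\ell+3L,\ell+4L]$. Then f has period |r|, so it is periodic. Let μ′ be the mark of rule 2 or 4 at the start of f, formed with its root. By Lemma 2, $\mu'(h)=\mu(h)$. The pair (μ′, ν) is as required.

*Case 2: $\ell'-\ell\le4L$ and $|W|\le\ell'+4L$.* Both zones reach the ends of their words, and we take the final pair.

*Case 3: $\ell'-\ell\le4L$ and $|W|>\ell'+4L$.* Take $J=[\ell'+3L,\ell'+4L]$. Marks with times in J have larger indices than μ and ν, respectively. If I lay within a terminal block on one side and within a variable occurrence on the other, then a word of F would occur in some $h(y)$. So I lies within terminal blocks on both sides, or within variable occurrences on both sides.

Suppose that one of f and f′ is aperiodic. Then its starting position is the time of a candidate on both sides. Within terminal blocks, it is an occurrence of an aperiodic word of F, and we use rule 1. Within variable occurrences, it is an anchor on both sides, and we use rule 3. The two values are the same prefix of W.

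Suppose that f and f′ are both periodic. We take the marks of rule 2 or 4 at their starting positions, formed with their roots. Up to the later of the two positions, both values agree with W. From there on, both have a period of at most τ/4, and they agree on at least 3τ/4 symbols. By Lemma 2, they are equal. (Claim 2) □

At least $|H|/2-1\ge|H|/4$ members of H° solve (u, v) with both sides thin. At most $68M|Y|\theta|H|$ of them have a word of F in some $h(y)$. So Claim 2 applies to at least $N^2\theta|H|$ members, and at least $\theta|H|$ of them yield the same pair. This pair is good by Claim 1. By the choice of (μ, ν), it is the final pair. □

### 3.3 Proof of the Bound

To obtain condition (A), we turn factors that are shared by many witnesses into terminals. This creates new variables and may destroy thinness, so the window length has to be chosen with care.

*Proof (Theorem 1).* Let $c=32(2\rho+1)$ and $M_0=0$. For $1\le i\le4kc$, let $M_i$ be the least power of two with $M_i\ge2c(2kM_{i-1}+1)$. Let $M_*=M_{4kc}$. Let θ be the minimum of the numbers $\theta_0$ of Lemma 5 for $M\in\{M_1,\dots,M_*\}$ and $|Y|\le k+2kM_*$. All these numbers depend only on k and ρ.

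By Lemma 3, only boundedly many witnesses have $\|h\|<4M_*$. We disregard them, and let $L_h$ be the scale of h.

Let u be ρ-sparse under h. Then a closed interval of length $L_h$ meets at most 2ρ + 1 variable occurrences of u. Indeed, otherwise it would contain the image of a factor with 2ρ variable occurrences, and this image has length at least $2L_h$.

*Statement 1.* Let all witnesses have the scale L. Starting with Y = X and the family H of all witnesses, we proceed in stages $i=1,2,\dots$. In stage i, we use $M=M_i$ and $\tau=L/M_i$, and apply the following operations as long as one of them is possible.

- *Split.* Suppose that some $f\in\Sigma^\tau$ and $y\in Y$ are such that f is a factor of $h(y)$ for at least $\theta|H|$ members. Keep only these members. Replace y by $y'fy''$ in all equations, with two new variables, and define their values so that $h(y)=h(y')fh(y'')$.
- *Reduce.* If H is not θ-stable, pass to a subfamily of size at least $\theta|H|$ with a smaller value of κ.

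Neither operation changes the images of the equations under the remaining witnesses. The sum $\sum_{y\in Y}|h(y)|$ is initially less than 2kL, and a split in stage i lowers it by $L/M_i$. Hence the first i stages contain at most $2kM_i$ splits. Within a stage, the number of consecutive reductions is bounded by the range of κ. So every stage ends after a number of operations that is bounded in terms of k and ρ.

We stop after stage i if the total number s of splits so far satisfies $s+1\le M_i/c$. If we do not stop, then stage i contained more than

$$M_i/c-1-2kM_{i-1}\ \ge\ M_i/(2c)$$

splits, which lowered the sum by more than L/(2c). This happens fewer than 4kc times, so we stop after some stage $i\le4kc$.

At this point, H is θ-stable and satisfies (A). Every original variable has been replaced by a word with at most s + 1 variable occurrences. Since $(2\rho+1)(s+1)\le M_i/32$, both sides of the j-th equation are thin under all members of H other than $h_j$.

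Suppose that $|H|\ge4$, and choose $h_j\in H^\circ$. By Lemma 5, $h_j$ solves the j-th equation, which is a contradiction. So $|H|<4$. Each of the boundedly many operations kept at least a θ-fraction of the witnesses, and hence m is bounded.

*Statement 2.* Consider the witnesses with $L_h>M_1b$. We use $M=M_1$ and apply reductions only, until the family is θ-stable. Condition (B) holds, and thinness follows from $2\rho+1\le M_1/32$. As before, Lemma 5 shows that there are only boundedly many such witnesses. The remaining witnesses have $O(\log(b+2))$ different scales, and Statement 1 applies to each scale. □

With Remark 1 and b = 0, we obtain two cases in which the question of Culik and Karhumäki has a positive answer.

**Corollary 1.** *Consider an independent system of constant-free equations over a set X of k variables. If all sides are g-fair for X, its size is bounded in terms of k and g. If the equations are arbitrary and the witnesses can be chosen ρ-balanced, its size is bounded in terms of k and ρ.*

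## 4 Algorithms for k-Variable Patterns

From now on, S is a sample of total length $n\ge2$, λ is the length of a longest common factor of its words, and $X=\{x_1,\dots,x_k\}$. The constants in the O-notation depend on k and on g or ρ. We first note that it suffices to find a longest covering pattern.

**Lemma 6.** *Let Π be $\mathrm{PAT}_{\mathrm{var}\le k}$ or $\mathrm{PAT}_{k,g,b}$, with k and g fixed. Given a longest pattern $\alpha\in\Pi$ that covers S, a Π-descriptive pattern of the same length can be computed in polynomial time.*

*Proof.* Up to renaming, α has at most $(n+k)^k$ letter images whose terminals occur in S. For each of them, we can test in polynomial time whether it lies in Π and covers S, by trying all factorisations into pieces and all values of the variables. Among those that pass, let β have the fewest variables.

Suppose that $\gamma\in\Pi$ satisfies $S\subseteq L(\gamma)\subsetneq L(\beta)$. Comparing shortest words gives $|\gamma|\ge|\beta|$, so the lengths are equal by the choice of α. By Lemma 1, γ is a letter image of β, and hence of α. As γ is not a renaming of β, it has fewer variables, which is a contradiction. □

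Let $\mathcal C$ be the set of pairs (w, h) such that $w\in S$ and every $h(x)$ is a non-empty factor of w. Then $|\mathcal C|\le n^{2k+1}$. For a word α over $\Sigma\cup X$, let

$$A(\alpha)=\{(w,h)\in\mathcal C\mid h(\alpha)\text{ is a prefix of }w\}.$$

The *profile* $\psi(\alpha)$ lists the number of terminals in α and the number of occurrences of each variable. It determines $|h(\alpha)|$ for every h.

A *plan* consists of lengths $0=n_0\le n_1\le\dots\le n_g\le n$, profiles $\psi_1,\dots,\psi_g$ of words of these lengths, and sets $Y_1,\dots,Y_g\subseteq X$. There are polynomially many plans. The i-th *piece* of a word α is the possibly empty factor formed by its positions in $[n_{i-1},n_i)$. We say that α *follows* the plan if

- $|\alpha|\le n_g$, and $\psi(\alpha[0,n_i))=\psi_i$ whenever $n_i\le|\alpha|$;
- its i-th piece is g-fair for $Y_i$, for every i;
- its terminal blocks have length at most $b'=\min\{b,\lambda\}$.

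The words that follow a plan are closed under prefixes, and the non-empty ones belong to $\mathrm{PAT}_{k,g,b}$. Conversely, every pattern of this class that covers S follows some plan, since its terminal blocks are common factors of S.

**Lemma 7.** *Let $\mathcal P$ be the set of words that follow a given plan and have a given profile. Then $A(\alpha)$ takes at most $n^{O(\log(b'+2))}$ values for $\alpha\in\mathcal P$.*

*Proof.* Let $\alpha\in\mathcal P$. Choose an inclusion-minimal set $B\subseteq A(\alpha)$ such that, for all $\beta\in\mathcal P$,

$$B\subseteq A(\beta)\quad\text{implies}\quad A(\alpha)\subseteq A(\beta).$$

Then $A(\alpha)$ is the intersection of all sets $A(\beta)$, $\beta\in\mathcal P$, that contain B. So B determines $A(\alpha)$, and it suffices to show that $|B|=O(\log(b'+2))$.

Write $B=\{(w_j,h_j)\mid1\le j\le m\}$. By minimality, for every j there is a $\beta_j\in\mathcal P$ such that $A(\beta_j)$ contains the other elements of B, but does not contain all of $A(\alpha)$. By the choice of B, it does not contain $(w_j,h_j)$.

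Since α and $\beta_j$ have the same profile, $(w_i,h_i)\in A(\beta_j)$ is equivalent to $h_i(\alpha)=h_i(\beta_j)$. Hence the equations $(\alpha,\beta_j)$ and the witnesses $h_j$ form an independent system.

Corresponding pieces of α and $\beta_j$ also have equal profiles. A substitution therefore solves $(\alpha,\beta_j)$ exactly if it solves the g equations between corresponding pieces. Assign to each j a piece on which $h_j$ fails. The indices assigned to the i-th piece give an independent system over $Y_i$. By Remark 1, this system is g-sparse when the witnesses are restricted to $Y_i$. Theorem 1 yields $m\le gC\log(b'+2)$. □

The *state* of a word α that follows a plan consists of

- $\psi(\alpha)$ and $A(\alpha)$;
- the length of the longest terminal suffix of α;
- the last g − 1 variable occurrences of its current piece, or all of them if there are fewer.

For a symbol z, the state of α determines whether αz follows the plan, and it determines the state of αz. In particular, $A(\alpha z)$ consists of those $(w,h)\in A(\alpha)$ for which $h(z)$ occurs in w at position $|h(\alpha)|$. The state also determines whether α covers S. This is the case exactly if every $w\in S$ has a pair $(w,h)\in A(\alpha)$ with $|h(\alpha)|=|w|$.

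**Algorithm 1: LongestPat**

```
Input : A sample S.
Output: A longest pattern of PAT_{k,g,b} that covers S.
1  for every plan do
2     Q_0 := {ε};
3     for i := 1 to n do
4        Q_i := all words αz that follow the plan, where α ∈ Q_{i-1}
                and z is a variable or a symbol occurring in S;
5        keep only one word of each state in Q_i;
6        record the words of Q_i that cover S;
7  return a longest recorded word
```

**Theorem 2.** *Let k and g be fixed. Given a sample S and $b\in\mathbb N_0\cup\{\infty\}$, a $\mathrm{PAT}_{k,g,b}$-descriptive pattern of maximum length can be computed in time $n^{O(\log(\min\{b,\lambda\}+2))}$. In particular, the time is always $n^{O(\log n)}$, and it is polynomial if b or λ is bounded.*

*Proof.* By induction on i, the set $Q_i$ contains a representative of every state of a word of length i that follows the plan. Hence Algorithm 1 returns a longest covering pattern of the class. Such a pattern exists, since $x_1$ covers S.

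Apart from $A(\alpha)$, the components of a state take polynomially many values. Lemma 7 therefore bounds the size of each $Q_i$, and with it the running time. Lemma 6 completes the proof. □

We now drop all restrictions on the shape of the pattern and restrict the substitutions instead. We say that α covers S *with ratio ρ* if each $w\in S$ is the image of α under a nonerasing ρ-balanced substitution. It covers S *with uniform ratio ρ* if there is an integer $L\ge1$ such that each $w\in S$ is its image under a substitution whose values have lengths in $[L,\rho L]$.

**Theorem 3.** *Let k and ρ be fixed.*

1. *A longest k-variable pattern that covers S with ratio ρ can be computed in time $n^{O(\log(\lambda+2))}$.*
2. *A longest k-variable pattern that covers S with uniform ratio ρ can be computed, or shown not to exist, in polynomial time.*

*If some longest k-variable pattern covering S does so with ratio ρ, or with uniform ratio ρ, then a $\mathrm{PAT}_{\mathrm{var}\le k}$-descriptive pattern can be computed within the respective time bound.*

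*Proof.* We run Algorithm 1 without plans, on all words of length at most n whose terminal blocks have length at most λ. For Statement 1, we restrict $\mathcal C$ to ρ-balanced substitutions, and Line 6 tests coverage by pairs from this set. A variable that does not occur in a pattern can be given the value of one that does, so no pattern is lost. The case of a pattern without variables is trivial.

The first three paragraphs of the proof of Lemma 7 apply unchanged. By Remark 1, the resulting independent system is ρ-sparse, and Statement 2 of Theorem 1 bounds its size by $O(\log(\lambda+2))$.

For Statement 2, we try every $L\le n$ and restrict $\mathcal C$ to substitutions whose values have lengths in $[L,\rho L]$. These are ρ-balanced and have at most $\log\rho+2$ scales. By Statement 1 of Theorem 1, the independent system has bounded size, so there are polynomially many states.

The last assertion follows from Lemma 6. □

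## 5 Inference of Fair Pattern Languages

An inference machine reads an enumeration of an unknown language and outputs a hypothesis after each word. It *infers* a class of languages if, on every enumeration of a member of the class, its hypotheses stabilise on a correct one. It is *consistent* if each hypothesis covers the words read so far, and *conservative* if it changes a hypothesis only when a new word contradicts it.

Every word belongs to only finitely many pattern languages. By a result of Angluin [2], the languages of a class Π are therefore inferred by the machine that computes a Π-descriptive pattern of all its data at the start and whenever its hypothesis fails. This machine is consistent and conservative. Since membership for k-variable patterns is decidable in polynomial time, Theorem 2 has the following consequence.

**Corollary 2.** *For fixed k, g and finite b, the languages of $\mathrm{PAT}_{k,g,b}$ can be inferred consistently and conservatively, with hypotheses from this class and polynomial update time. For $b=\infty$, the same holds with update time $n^{O(\log n)}$.*

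Earlier machines infer all k-variable pattern languages in polynomial time, but give weaker guarantees on their hypotheses. Lange's consistent machine [12] may fall back to the pattern $x_1$. The machine of [4] outputs patterns with k repeated variables and arbitrarily many others. In Corollary 2, every hypothesis has at most k variables and is descriptive, within the class, of all data read so far.

Two gaps separate our results from a full answer to Angluin's question. First, Theorem 1 treats each scale up to the length of the terminal blocks separately, and we do not know whether the resulting logarithm is necessary. Second, sparsity fails when a variable with a short value occurs many times within a stretch that is shorter than the value of another variable. The relation in Claim 1 then no longer has a bounded number of terms. Both gaps concern word equations only: by the proof of Lemma 7, a bound $D(k)$ on all independent systems with constants would give descriptive k-variable patterns in time $n^{O(k(D(k)+1))}$.

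## References

1. D. Angluin. Finding patterns common to a set of strings. *Journal of Computer and System Sciences*, 21:46–62, 1980.
2. D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.
3. K. Culik II and J. Karhumäki. Systems of equations over a free monoid and Ehrenfeucht's conjecture. *Discrete Mathematics*, 43:139–153, 1983.
4. H. Fernau, F. Manea, R. Mercaş, and M. L. Schmid. Efficient computation of descriptive patterns. Bericht Nr. 1405, Institut für Informatik, Christian-Albrechts-Universität zu Kiel, 2014.
5. H. Fernau, F. Manea, R. Mercaş, and M. L. Schmid. Revisiting Shinohara's algorithm for computing descriptive patterns. *Theoretical Computer Science*, 733:44–54, 2018.
6. N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society*, 16:109–114, 1965.
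7. R. Hamai. Four independent word equations in three variables for which every triple has a nonperiodic solution. arXiv:2612.14075, 2026.
8. Š. Holub and J. Žemlička. Algebraic properties of word equations. *Journal of Algebra*, 434:283–301, 2015.
9. K. P. Jantke. Polynomial time inference of general pattern languages. In *Proc. STACS 1984*, volume 166 of *LNCS*, pages 314–325, 1984.
10. J. Karhumäki and W. Plandowski. On the size of independent systems of equations in semigroups. *Theoretical Computer Science*, 168:105–119, 1996.
11. K.-I. Ko and C.-M. Hua. A note on the two-variable pattern-finding problem. *Journal of Computer and System Sciences*, 34:75–86, 1987.
12. S. Lange. A note on polynomial-time inference of k-variable pattern languages. In *Proc. NIL 1990*, volume 543 of *LNCS*, pages 178–183, 1991.
13. Y. Maon and A. Yehudai. On test sets for checking morphism equivalence on languages with fair distribution of letters. *Theoretical Computer Science*, 33:239–260, 1984.
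14. D. Nowotka and A. Saarela. An optimal bound on the solution sets of one-variable word equations and its consequences. *SIAM Journal on Computing*, 51:1–18, 2022.
15. A. Saarela. Systems of word equations, polynomials and linear algebra: A new approach. *European Journal of Combinatorics*, 47:1–14, 2015.
16. T. Shinohara. Polynomial time inference of pattern languages and its application. In *Proc. 7th IBM Symposium on Mathematical Foundations of Computer Science*, pages 191–209, 1982.
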